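\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sm}{^{(m)}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nsign}{n_{\mathrm{sign}}}
\newcommand{\nsep}{n_{\mathrm{sep}}}

\begin{document}
\title{Optimal identification of multiple regulation\\ under unspecified dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Studies of several phenotypes aim to learn which outcomes each of many predictors affects. A joint analysis should need fewer subjects than separate analyses, but it is unclear how much of this gain survives when the familywise error rate must be controlled for all effects and the correlation is unspecified. We answer this question for the task of finding every association. We first propose a test that uses only the table of $z$-scores. It controls the familywise error rate in finite samples under any correlation among outcomes and predictors, for Gaussian statistics and for sums of bounded scores. We then derive, in the Gaussian limit with independent predictors, the sharp sample size at each array of effects. The test attains it, and no valid permutation-equivariant procedure needs asymptotically fewer subjects, even if it is told the correlation and the unordered list of true effects. We finally treat a known correlation and arbitrarily many outcomes. Any sparse estimator can be made into a valid test by correcting only for its borderline selections, and identification with error control is asymptotically as hard as the harder of two simpler tasks: estimating the pattern of effects, and confirming a pattern named in advance.
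\end{abstract}

\section{Introduction}

A genetic variant often acts on several phenotypes, and the set of phenotypes it acts on is evidence about the mechanism they share. With $p$ predictors and $M$ outcomes, the investigator would like to name this set for every predictor while keeping the chance of any false statement small. Testing the $pM$ associations one at a time achieves the second aim at a high price. It does not use the fact that a predictor with several moderate effects is easy to distinguish from a predictor with none, and it does not use the correlation among outcomes to reduce noise.

Agniel, Liao and Cai \cite{ALC} call such predictors \emph{multiple regulators} and propose to find them by a joint analysis. They fit transformation models to outcomes of mixed type under a hierarchical penalty, and follow this with a stepdown test \cite{RW}, which may skip its first steps. Their estimator is sparsistent, from which they deduce that the familywise error rate (FWER) tends to 0. This holds with $p$, $M$ and the effects fixed, and conclusions of that kind need not hold uniformly in the effects \cite{LP}. Their work therefore raises two questions. How many subjects can a joint analysis save if the FWER must be controlled whatever the effects are? And can the accuracy of a sparse estimator really be converted into a valid test?

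Most related work concerns partial conjunction hypotheses \cite{BH}, which ask whether enough outcomes are affected, without saying which. Adaptive filtering \cite{Ada} gains power by discarding unlikely candidates, and its finite-sample FWER guarantee assumes independent $p$-values. Recent contributions include sharper filters \cite{Tran}, a nearly minimax method for many composite nulls \cite{LL}, and tests of strict pleiotropy \cite{BCW}. On the side of optimality, the Westfall--Young procedure is asymptotically as powerful as the best single threshold under sparsity and block dependence \cite{MMB}, and optimal FWER procedures can be computed for a moderate number of hypotheses and a specified alternative \cite{DH}. We know of no published result that gives the best possible sample size at each array of effects, or a procedure that attains it.

We give both. The procedure, which we call the \emph{island test}, plots the $p$ vectors of $z$-scores in $\RR^M$ and reports an association for every member of a connected cluster that stays away from zero in the corresponding coordinate. It uses no reference distribution and no estimate of correlation, and its critical values do not involve $p$. It is valid because, under any correlation, the predictors that do not affect an outcome are unlikely to form a mode far from zero in that coordinate (Theorem \ref{t:valid}). Our main result is that this test finds all associations as soon as the sample size exceeds an explicit value $n^*$, and that below $n^*$ every valid procedure that treats the predictors symmetrically fails (Theorem \ref{t:opt}). The competitors may be tuned to the true effects and the true correlation, as in compound decision theory \cite{Wei}. When a sparse set of predictors has equal effects on four uncorrelated outcomes, $n^*$ is one quarter of what any single threshold requires.

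For the second question we let the correlation be known and place no restriction on $M$. We show that the output of an arbitrary sparse estimator can be tested by asking whether it survives small changes in the data. The multiplicity correction counts only the borderline selections; if none are allowed, a margin of 1.96 standard errors gives an FWER of at most 5\% in every dimension (Theorem \ref{t:settled}). Sample splitting \cite{WR} pays separately for finding a pattern and for confirming it. We show that the larger of these two costs is enough, and is necessary (Theorem \ref{t:max}).

Several of our tools are borrowed. Writing the probability of a union as a sum of tilted expectations is familiar from scan statistics \cite{SY}. Conditioning along a line comes from selective inference \cite{Lee,FL}, where Hung and Fithian \cite{HF} found that an unadjusted two-sided test can verify a winner, and Zrnic and Fithian \cite{ZF} correct only for selections that are plausible near the data. Releasing a selection only when it is stable is an idea from differential privacy \cite{DL,TS}, and making a rule stable by a majority vote over added noise is randomized smoothing \cite{CRK}.

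Section \ref{s:over} describes the two tests, section \ref{s:error} gives their error rates, and section \ref{s:eff} their efficiency. Section \ref{s:ex} works out an example and section \ref{s:disc} discusses limitations. All proofs are in the appendices.

\section{Overview of the tests}\label{s:over}

Let $\beta_j\sm$ be the effect of predictor $j$ on outcome $m$, and let $\widetilde\beta_j\sm$ be an unpenalized estimate from $n$ subjects. For deterministic scales $\sigma_j\sm>0$ put
\[
Z_j\sm=\sqrt n\,\widetilde\beta_j\sm/\sigma_j\sm,\qquad \mu_j\sm=\beta_j\sm/\sigma_j\sm,\qquad \theta=\sqrt n\,\mu .
\]
These are $p\times M$ arrays with rows $Z_j,\mu_j,\theta_j\in\RR^M$. A \emph{claim} $a=(j,m,s)$, with $s=\pm1$, asserts that $s\beta_j\sm>0$. For any array $z$ we write $z_a=sz_j\sm$, so that $a$ is false exactly when $\theta_a\le0$. The set of true claims is $S(\mu)$. A procedure outputs a set of claims, and its FWER is the probability that one of them is false; errors of sign are thus included. Throughout, $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function and $\Pb=1-\Phi$.

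\subsection{The island test}

Divide $\RR^M$ into the cubes $6k+[-3,3)^M$, $k\in\mathbb Z^M$. Cubes $k$ and $k'$ are adjacent if $\|k-k'\|_\infty\le1$. Define
\[
\tau(k)=6+\log(M/\alpha)+2\sum_{l=1}^M\log(3+3|k_l|).
\]
\begin{enumerate}
\item[1)] Call a cube occupied if it contains some $Z_j$. The connected components of the set of occupied cubes are the \emph{islands}.
\item[2)] For each island, outcome $m$ and sign $s$, check whether $6sk_m\ge\tau(k)$ for every cube $k$ of the island. If so, make the claim $(j,m,s)$ for every $j$ with $Z_j$ in the island.
\end{enumerate}
The other outcomes help by separating an island from the rest of the data. A $z$-score can then be declared significant although many null predictors have larger $z$-scores for the same outcome.

\subsection{Testing with a sparse estimator}\label{s:sparse}

Now suppose that $Z\sim N(\theta,R)$, where $R$ is a known positive definite $pM\times pM$ correlation matrix. Let $r_a=\mathrm{cov}(Z,Z_a)$, viewed as an array. Replacing $z$ by $z-tr_a$ lowers $z_a$ by $t$ and moves the other entries by their regression on it.

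A \emph{selector} is a measurable map $T$ from arrays to sets of claims such that $a\in T(z)$ implies $z_a>0$. Any sparse estimator computed from $Z$ gives a selector: take the signs of its nonzero entries and drop those that disagree with $Z$. The penalized quadratic criterion of \cite{ALC}, with the information matrix held fixed, is an example, and its tuning parameter may depend on $Z$.

For an integer $\ell\ge1$ let $\rho_\ell=\Pb^{-1}\{\alpha/(2\ell)\}$. Call a set of claims $\Rs$ \emph{$\ell$-settled} if
\begin{equation}\label{e:settled}
a\in T(Z-tr_a)\quad\text{and}\quad |T(Z-tr_a)\setminus\Rs|\le\ell-1\qquad\text{for all }a\in\Rs,\ 0\le t\le\rho_\ell .
\end{equation}
A union of $\ell$-settled sets is $\ell$-settled, so there is a largest one, $\Rs_\ell$, and the test reports it. It is found by starting from $T(Z)$ and deleting claims that violate \eqref{e:settled} until none does. This requires refitting along one line segment per selected claim.

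If $p=1$, $T$ reports all signs and $\ell=M-k+1$, then $\Rs_\ell$ consists of the claims with $Z_a>\rho_\ell$ when there are at least $k$ of them, and is empty otherwise. This is the first step of the $k$-regulator test of \cite{ALC} with Bonferroni critical values; see also \cite{TLD}.

\section{Error control}\label{s:error}

\subsection{Unspecified dependence}

Write $Z=\theta+\eps+\zeta$, where $\zeta$ is a remainder. We assume that $P(\|\zeta\|_\infty\ge1)\le\eta$ and that one of the following holds.
\begin{enumerate}
\item[(A1)] The entries of $\eps$ are centered and jointly Gaussian, with variances at most 1.
\item[(A2)] $\eps=n^{-1/2}\sum_{i=1}^n\varphi_i$ for independent centered arrays $\varphi_i$ with entries bounded in absolute value by $K\ge1$. The entries of $\eps$ have variances at most 1, and $\sqrt n\ge60K^2\log(2pM)$.
\end{enumerate}

\begin{theorem}\label{t:valid}
Under (A1) or (A2), the island test has FWER at most $\alpha+\eta$, for all $p$, $M$ and $\theta$ and any correlation among the entries of $\eps$.
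\end{theorem}

Condition (A2) covers estimators with bounded influence functions, whatever the types of the outcomes, and allows $\log p$ to be of order $\sqrt n$. The remainder need not tend to zero. For fixed $p$ and $M$, if $Z-\theta$ has a centered normal limit with variances at most 1, then (A1) holds with $\eta\to0$ by coupling. This applies equally to sequences of local alternatives.

\subsection{Arbitrary sparse estimators}

To state the power of the second test we need a smoothed version of an estimator. For $\delta\in(0,1)$ and an independent $\xi\sim N(0,R)$, the array
\begin{equation}\label{e:dagger}
Z^\dagger=\sqrt{1-\delta}\,Z+\sqrt\delta\,\xi
\end{equation}
has the law of the data at sample size $(1-\delta)n$. Given any estimator $T_0$ of $S(\mu)$, define the selector
\begin{equation}\label{e:vote}
T(z)=\bigl\{a:\ z_a>0,\ P\{a\in T_0(Z^\dagger)\mid Z=z\}>1/2\bigr\}.
\end{equation}

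\begin{theorem}\label{t:settled}
Let $Z\sim N(\theta,R)$, with $p$, $M$, $\theta$ and $R$ arbitrary.
\begin{enumerate}
\item[(a)] For every selector and every fixed $\ell$, the FWER of $\Rs_\ell$ is at most $\alpha$.
\item[(b)] For every selector, the FWER of $\bigcup_{\ell\ge1}\Rs_\ell$ is at most $4\alpha$.
\item[(c)] Let $B$ be any set of at most $\ell-1$ pairs $(j,m)$, and let $S_B$ be the set of true claims about pairs outside $B$. Suppose that, with probability at least $1-e$, the claims of $T_0(Z^\dagger)$ outside $B$ are exactly $S_B$, and $Z^\dagger_a>0$ for all $a\in S_B$. Then, with the selector \eqref{e:vote},
\[
P(\Rs_\ell\supseteq S_B)\ge1-e/\Pb(\rho_\ell/\sqrt\delta).
\]
\end{enumerate}
\end{theorem}

The margin $\rho_\ell$ depends neither on the number of hypotheses nor on the number of discoveries. Part (a) holds with equality for the two-sided $z$-test. Part (b) allows $\ell$ to be chosen after seeing the data, at a constant price, as happens for step-up tests based on marginal $p$-values \cite{RS}. In part (c) the set $B$ need not be known, and it can hold effects too weak to be selected reliably. If $\ell$ is fixed and $e\to0$, we may let $\delta\to0$ slowly. The test then reports $S_B$ with probability tending to 1, using a vanishing fraction more subjects than the estimator did.

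\section{Efficiency}\label{s:eff}

In this section we consider sequences of Gaussian problems in which everything except $\alpha$ may vary, and we treat $n$ as a positive real number.

\subsection{The sample size needed at each array of effects}

Suppose that $Z_j\sim N(\sqrt n\mu_j,\Sigma)$ for every $j$, where $\Sigma$ is a positive definite correlation matrix and $\mu\ne0$. Write $\|v\|^2=v^{\sf T}\Sigma^{-1}v$ and $A_m=\{j:\mu_j\sm\ne0\}$. With $\sup\emptyset=0$, define
\begin{align*}
\nsign&=\sup\Bigl\{n>0:\sum_{a\in S(\mu)}\exp(-n\mu_a^2/2)\ge1\Bigr\},\\
\nsep&=\sup\Bigl\{n>0:\min_{A\in\{A_m,A_m^c\}}\ \sum_{j\in A}\exp(-n\|\mu_j-x\|^2/2)\ge1\ \text{ for some $m$ and some }x\in\RR^M\Bigr\},\\
n^*&=\max(\nsign,\nsep).
\end{align*}
Informally, $\nsign$ is the sample size at which all nonzero effects are estimated with the right sign, and $\nsep$ is the one at which the estimates for predictors that affect an outcome cease to mingle in $\RR^M$ with the rest.

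Let $d$ and $D$ be the smallest and largest of the nonzero $|\theta_j\sm|$. We assume that
\begin{equation}\label{e:regime}
M\log(3+D)=o(d),\qquad M/\lambda_{\min}(\Sigma)=o(d^2).
\end{equation}
If $M$ and $\Sigma$ are fixed and the nonzero effects are of comparable size, this says only that $d\to\infty$, which any valid test needs in order to have power tending to 1. There is no condition on $p$, on sparsity, or on which outcomes are affected together.

A \emph{competitor} is any possibly randomized procedure for testing the hypotheses $\mu_j\sm=0$ that has two properties. First, relabelling the predictors relabels its rejections, in distribution. Second, for independent rows with the given $\Sigma$, it rejects a true hypothesis with probability at most $\alpha$ at every array of means. It may be designed with knowledge of $n$, $\Sigma$ and the unordered list of the true $\mu_j$.

\begin{theorem}\label{t:opt}
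Assume \eqref{e:regime} and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\ge(1+\delta)n^*$, the island test makes every true claim with probability tending to 1, whatever the dependence among the rows.
\item[(b)] If $n\le(1-\delta)n^*$ and the rows are independent, every competitor rejects all false hypotheses with probability at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

Thus one test is asymptotically most efficient at all these arrays at once. Knowing the correlation of the outcomes, knowing that the predictors are independent, and knowing the patterns and sizes of the effects together save only a vanishing fraction of the subjects. In particular, no choice of penalty or prior that treats the predictors alike can improve on $n^*$ once its test is calibrated to control the FWER.

\subsection{Any number of outcomes and any correlation}

Return to $Z\sim N(\sqrt n\mu,R)$ with $R$ known. Let $\Ms$ be any set of nonzero arrays, describing the structure one hopes to exploit. We say that $n$ suffices for
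\begin{itemize}
\item \emph{estimation}, if some estimator equals $S(\mu)$ with probability tending to 1 uniformly over $\Ms$;
\item \emph{confirmation}, if for each set of claims $S$ there is a test $\psi_S$ that confirms $S$ with probability at most $\alpha$ at every $\mu\in\RR^{p\times M}$ for which $S$ contains a false claim, and $\psi_{S(\mu)}$ confirms with probability tending to 1 uniformly over $\Ms$;
\item \emph{identification}, if some procedure has FWER at most $\alpha$ at every $\mu\in\RR^{p\times M}$ and equals $S(\mu)$ with probability tending to 1 uniformly over $\Ms$.
\end{itemize}
Estimation carries no guarantee outside $\Ms$. Confirmation is the task of a study whose conclusion was registered beforehand, and involves no search.

\begin{theorem}\label{t:max}
\begin{enumerate}
\item[(a)] If $n$ suffices for identification, it suffices for estimation and for confirmation. Conversely, if $n$ suffices for estimation and for confirmation, then some $n'=(1+o(1))n$ suffices for identification.
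\item[(b)] Let $H(\lambda)=\sup_{\mu\in\Ms}\sum_{a\in S(\mu)}\exp(-\lambda n\mu_a^2/2)$. If $H(\lambda)\to0$ for some $\lambda\in(0,1)$, then $n$ suffices for confirmation. If $n$ suffices for confirmation and $\lambda_{\max}(R)$ is bounded, then $H(\lambda)\to0$ for every $\lambda>1$.
\end{enumerate}
\end{theorem}

Part (a) has no condition on $p$, $M$, $R$ or $\Ms$. It is a uniform form of the idea in \cite{ALC} that sparsistency yields error control. By part (b), when $\lambda_{\max}(R)$ is bounded, the only additional requirement is essentially that the unpenalized estimates of the nonzero effects have the right signs. This is also what Theorem \ref{t:settled}(c) asks for.

\section{Example: shared risk loci}\label{s:ex}

Fix $M$, $\Sigma$ and $\gamma\in(0,1)$. Among $p\to\infty$ independent predictors, let $s=\lceil p^\gamma\rceil$ share a fixed effect vector $v\ne0$ and let the others have no effect. Let $b$ be the smallest nonzero $|v\sm|$. The two conditions in the definition of $\nsep$ describe two balls, so $\sqrt{\nsep}\,\|v\|=\sqrt{2\log s}+\sqrt{2\log(p-s)}$. Also $\nsign\sim2\log s/b^2$. Hence
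\[
n^*\sim2\log p\ \max\Bigl\{\frac{(1+\sqrt\gamma)^2}{v^{\sf T}\Sigma^{-1}v},\ \frac{\gamma}{b^2}\Bigr\}.
\]
A rule that applies one threshold to the $z$-scores of each outcome, such as the Bonferroni, Holm or max-$t$ stepdown procedure, must place it above $p-s$ null scores and below $s$ non-null ones. This needs $n\ge(2+o(1))(1+\sqrt\gamma)^2\log p/b^2$, the usual boundary for exact recovery \cite{BNST}.

If $\Sigma=I$ and $v$ has $k$ nonzero entries of equal size, the island test divides this requirement by $\min\{k,(1+\sqrt\gamma)^2/\gamma\}$. For $k\le4$ the factor is $k$, whatever $\gamma$ is. If there are two outcomes with correlation $\varrho$ and only one is affected, the factor is $\min\{(1-\varrho^2)^{-1},(1+\sqrt\gamma)^2/\gamma\}$. The gain from correlated outcomes anticipated in the discussion of \cite{ALC} is therefore available without estimating the correlation.

\section{Discussion}\label{s:disc}

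We have found the sample size needed to identify all associations with FWER control, and a test that attains it with the correlation unspecified. When the correlation is known, any sparse estimator can be given a finite-sample guarantee, and structure that helps estimation helps testing equally, up to the cost of confirmation.

The results have limits. The constants in the island test were chosen to keep the proof short. They are far too conservative for current studies, so the test should be read as showing what is attainable; Theorem \ref{t:settled} has ordinary critical values. The efficiency results are proved in the Gaussian model, and the lower bound in Theorem \ref{t:opt} is for independent predictors. We have not bounded the remainder $\zeta$ for particular semiparametric estimators with growing $p$. Finally, our criterion is that every association be found. When many weak effects join the regulators to the null predictors, the island test may report nothing. It can be run beside Holm's procedure with $\alpha$ divided between them, but we make no claim of optimality for partial discovery.

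\appendix

\section{Error control for the island test}

We first show that tilting the law of $\eps$ in one entry moves all entries by a bounded amount.

\begin{lemma}\label{l:tilt}
Assume (A1) or (A2) and fix a claim $a$. Then $E\exp(\eps_a)\le\exp(1)$. If $\eps'$ has the law of $\eps$ reweighted by $\exp(\eps_a)/E\exp(\eps_a)$, then $\eps$ and $\eps'$ can be coupled so that $P(\|\eps'-\eps\|_\infty>2)\le1/p$.
\end{lemma}

\begin{proof}
Under (A1), $E\exp(\eps_a)\le\exp(1/2)$ and we may take $\eps'=\eps+\mathrm{cov}(\eps,\eps_a)$, which moves each entry by at most 1.

Under (A2) put $h=n^{-1/2}$, so that $hK\le1/40$. Let $s_{ib}$ be the standard deviation of entry $b$ of $\varphi_i$; then $h^2\sum_is_{ib}^2\le1$ and $\sum_is_{ib}\le n$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we have $E\exp(\eps_a)\le\prod_i(1+h^2s_{ia}^2)\le\exp(1)$.

After reweighting, the summands $\varphi_i'$ remain independent, and $\varphi_i'$ has density $L_i=\exp(h\varphi_{ia})/E\exp(h\varphi_{ia})$ relative to $\varphi_i$. The denominator is at least 1 and the numerator is a $1.5h$-Lipschitz function of $\varphi_{ia}$, so $\mathrm{sd}(L_i)\le1.5hs_{ia}$. Couple each pair maximally, independently over $i$. Then $P(\varphi_i'\ne\varphi_i)=E|L_i-1|/2\le0.75hs_{ia}$. For every entry $b$,
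\[
|E(\eps_b'-\eps_b)|\le h\sum_i|\mathrm{cov}(\varphi_{ib},L_i)|\le1.5h^2\sum_is_{ia}s_{ib}\le1.5,
\]
and $\mathrm{var}(\eps'_b-\eps_b)\le h^2\sum_i4K^2(0.75hs_{ia})\le3K^2h$. The centered summands of $\eps_b'-\eps_b$ are bounded by $4Kh$. Bernstein's inequality for a deviation of $1/2$ gives
\[
P(|\eps_b'-\eps_b|>2)\le2\exp\Bigl\{-\frac1{8(3K^2h+2Kh/3)}\Bigr\}\le2\exp\Bigl(-\frac{\sqrt n}{30K^2}\Bigr)\le\frac1{2p^2M^2}.
\]
Sum over the $pM$ entries.
\end{proof}

The next lemma says that null predictors rarely form a mode away from zero.

\begin{lemma}\label{l:mode}
Assume (A1) or (A2). Fix $m$ and $x\in\RR^M$, and let $J=\{j:\theta_j\sm\le0\}$. For an array $y$ let $N_t(y)=\#\{j\in J:\|y_j-x\|_\infty\le t\}$, and let
\[
\mathcal E=\{y:N_4(y)\ge1,\ N_8(y)\le3^MN_4(y)\}.
\]
Then $P(\theta+\eps\in\mathcal E)\le3^M\exp(6-x_m)$.
\end{lemma}

\begin{proof}
For $j\in J$ define, with $0/0=0$,
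\[
f_j(y)=\frac{\one\{y\in\mathcal E,\ \|y_j-x\|_\infty\le4\}}{N_4(y)},\qquad g_j(y)=\frac{\one\{\|y_j-x\|_\infty\le6\}}{N_6(y)} .
\]
Then $\sum_jf_j=\one_{\mathcal E}$ and $\sum_jg_j\le1$. Suppose that $\|y'-y\|_\infty\le2$ and $f_j(y')>0$. Then $j$ is counted in $N_6(y)$, and $N_6(y)\le N_8(y')\le3^MN_4(y')$. So $f_j(y')\le3^Mg_j(y)$ whenever $\|y'-y\|_\infty\le2$.

If $f_j(\theta+\eps)>0$, then $\eps_j\sm\ge x_m-4$, because $\theta_j\sm\le0$. Lemma \ref{l:tilt} with $a=(j,m,+1)$ gives
\begin{align*}
Ef_j(\theta+\eps)&\le\exp(4-x_m)\,E\{f_j(\theta+\eps)\exp(\eps_a)\}\le\exp(5-x_m)\,Ef_j(\theta+\eps')\\
&\le\exp(5-x_m)\,\{3^MEg_j(\theta+\eps)+1/p\}.
\end{align*}
The sum over $j\in J$ is at most $(3^M+1)\exp(5-x_m)\le3^M\exp(6-x_m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:valid}]
Suppose that $\|\zeta\|_\infty<1$ and that some island yields a false claim $(j,m,+1)$. Define $J$ as in Lemma \ref{l:mode}. Among the cubes of this island, let $k$ contain the largest number, say $V\ge1$, of the $Z_i$ with $i\in J$. Then $6k_m\ge\tau(k)$.

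Take $x=6k$. The $V$ predictors just counted give $N_4(\theta+\eps)\ge V$. A predictor counted in $N_8(\theta+\eps)$ has $\|Z_i-x\|_\infty<9$, so it lies in one of the $3^M$ cubes adjacent or equal to $k$. Each of these is unoccupied or belongs to the island, and so contains at most $V$ members of $J$. Hence $\theta+\eps\in\mathcal E$. For fixed $(k,m)$ with $6k_m\ge\tau(k)$, this event has probability at most
\[
3^M\exp\{6-\tau(k)\}=\frac\alpha M\prod_{l=1}^M\frac1{3(1+|k_l|)^2}.
\]
False negative claims are treated in the same way, by applying Lemma \ref{l:mode} to $-\theta$, $-\eps$ and $-x$. Since $\tau>0$, each $(k,m)$ is relevant to at most one sign. As $\sum_{u\in\mathbb Z}(1+|u|)^{-2}=\pi^2/3-1<3$, the sum over $k$ and $m$ is at most $\alpha$.
\end{proof}

\section{Error control and power for sparse estimators}

The events defined by \eqref{e:settled} are coanalytic, and hence measurable in the completed probability space.

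\begin{lemma}\label{l:line}
Let $X\sim N(\vartheta,1)$ with $\vartheta\le0$, and let $g\ge0$ be measurable and vanish on $(-\infty,0]$.
\begin{enumerate}
\item[(i)] For every $\ell$, $E\inf_{0\le t\le\rho_\ell}g(X-t)\le(\alpha/\ell)Eg(X)$.
\item[(ii)] Let $G$ be the set of $x$ such that, for some $\ell\ge2$, $g\ge1/(2\ell-2)$ on $[x-\rho_\ell,x]$. Then $P(X\in G)\le2\alpha Eg(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Pb$ is log-concave, for $u\ge0$ we have
\begin{equation}\label{e:ratio}
\frac{P(X\ge u+\rho_\ell)}{P(X\ge u)}\le\frac{\Pb(\rho_\ell)}{\Pb(0)}=\frac\alpha\ell .
\end{equation}
(i) Fix $c>0$. The set $\{g\ge c\}$ has at most countably many connected components of positive length, each with endpoints $0\le u<v\le\infty$. If $g\ge c$ on $[x-\rho_\ell,x]$, then $u+\rho_\ell\le x\le v$ for one of them. By \eqref{e:ratio}, $P(u+\rho_\ell\le X\le v)\le(\alpha/\ell)P(u\le X\le v)$. Sum over components and integrate over $c$.

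(ii) Let $x\in G$, with its $\ell$. Then $x-\rho_\ell>0$, and \eqref{e:ratio} gives
\[
Eg(X)\ge\frac{P(x-\rho_\ell\le X\le x)}{2\ell-2}\ge\frac{\ell/\alpha-1}{2\ell-2}P(X\ge x)\ge\frac{P(X\ge x)}{2\alpha}.
\]
Finally $P(X\in G)\le\sup_{x\in G}P(X\ge x)$.
\end{proof}

We also use the following consequence of the Neyman--Pearson lemma, as in \cite{CRK}. Let $q(z)$ be the conditional probability, given $Z=z$, of an event determined by $Z^\dagger$ in \eqref{e:dagger} and by independent randomization. Changing $z$ by $v$, where $v^{\sf T}R^{-1}v\le\rho^2$, shifts the conditional law of $Z^\dagger$ by at most $\rho/\sqrt\delta$ in standard units. Therefore
\begin{equation}\label{e:np}
q(z)<\Pb(\rho/\sqrt\delta)\quad\text{and}\quad v^{\sf T}R^{-1}v\le\rho^2\qquad\Longrightarrow\qquad q(z+v)<1/2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:settled}]
Let $W(z)$ be the number of false claims in $T(z)$. For each false claim $a$ put $g_a(z)=\one\{a\in T(z)\}/W(z)$, so that $\sum_ag_a\le1$. The array $U=Z-Z_ar_a$ is independent of $Z_a$, and $x\mapsto g_a(U+xr_a)$ vanishes for $x\le0$. So Lemma \ref{l:line} applies conditionally on $U$, with $X=Z_a$. Sums over $a$ below run over false claims.

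(a) Let $V$ be the number of false claims in $\Rs_\ell$. If a false $a$ lies in $\Rs_\ell$, then \eqref{e:settled} gives $a\in T(Z-tr_a)$ and $W(Z-tr_a)\le V+\ell-1\le\ell V$ for $0\le t\le\rho_\ell$. Hence
\[
P(V\ge1)=\sum_aE\frac{\one\{a\in\Rs_\ell\}}V\le\ell\sum_aE\inf_{0\le t\le\rho_\ell}g_a(Z-tr_a)\le\alpha\sum_aEg_a(Z)\le\alpha .
\]

(b) On the event of an error, let $L$ be the least $\ell$ for which $\Rs_\ell$ contains a false claim, and let $V\ge1$ be the number of these. If $V\ge L-1$, then $W(Z-tr_a)\le2V$ for every false $a\in\Rs_L$ and $0\le t\le\rho_1\le\rho_L$. As in (a), this case has probability at most
\[
2\sum_aE\inf_{0\le t\le\rho_1}g_a(Z-tr_a)\le2\alpha .
\]
If $V<L-1$, then some false $a$ has $g_a(Z-tr_a)\ge1/(2L-2)$ for $0\le t\le\rho_L$. By Lemma \ref{l:line}(ii), this case has probability at most $2\alpha\sum_aEg_a(Z)\le2\alpha$.

(c) Let $q(z)$ be the conditional probability that the event in the hypothesis fails. By Markov's inequality, $q(Z)<\Pb(\rho_\ell/\sqrt\delta)$ except with probability $e/\Pb(\rho_\ell/\sqrt\delta)$. Since $r_a^{\sf T}R^{-1}r_a=1$, \eqref{e:np} then gives $q(z')<1/2$ at every $z'=Z-tr_a$ with $0\le t\le\rho_\ell$. At such a point the majority vote selects exactly $S_B$ outside $B$. Also $z'_b>0$ for $b\in S_B$, since otherwise $Z_b^\dagger\le0$ would have conditional probability at least $1/2$. So $T(z')$ consists of $S_B$ and at most one claim for each pair in $B$. Hence $S_B$ is $\ell$-settled.
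\end{proof}

\section{The sharp sample size}

\subsection{The cost of confirmation}

The following lemma is a truncated second moment argument of the kind used in \cite{IS}.

\begin{lemma}\label{l:confirm}
Consider a sequence of models $Z=\theta+\eps\sim N(\theta,R)$. Let $S$ be the set of true claims. Suppose that $d=\min_{a\in S}\theta_a\to\infty$, that $\log\lambda_{\max}(R)=o(d^2)$, and that $\sum_{a\in S}\exp(-\lambda\theta_a^2/2)$ is bounded away from 0 for some fixed $\lambda>1$. If a test $\psi$ has $E_{\theta'}\psi\le\alpha$ whenever $\theta'_a=0$ for some $a\in S$, then $E_\theta\psi\le\alpha+o(1)$.
\end{lemma}

\begin{proof}
Fix $\lambda'\in(1,\lambda)$. For large $d$ there is a $t\in\{d,d+1,\dots\}$ such that at least $\exp(\lambda't^2/2)$ true claims have $t\le\theta_a<t+1$; otherwise the sum in the hypothesis would be at most $\sum_t\exp\{-(\lambda-\lambda')t^2/2\}\to0$. The squared entries in a row of $R$ sum to at most $\lambda_{\max}(R)$, so at most $t^6\lambda_{\max}(R)$ of the entries exceed $t^{-3}$ in absolute value. Choosing greedily, we find a set $I$ of these claims with pairwise correlations at most $t^{-3}$ in absolute value and $|I|\ge\exp\{\lambda't^2/2-o(t^2)\}$.

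For $a\in I$, the array $\theta-\theta_ar_a$ has entry $a$ equal to zero. Its likelihood ratio with respect to $\theta$ is $L_a=\exp(-\theta_a\eps_a-\theta_a^2/2)$. Put $\bar L_a=L_a\one\{-\eps_a\le\theta_a+\sqrt t\}$. Under $\theta$, for distinct $a,b\in I$,
\[
E\bar L_a=\Phi(\sqrt t),\qquad E\bar L_a^2\le\exp(\theta_a^2/2+\theta_a\sqrt t)=o(|I|),\qquad E\bar L_a\bar L_b\le EL_aL_b\le\exp\{(t+1)^2/t^3\}.
\]
Hence $\bar L=|I|^{-1}\sum_{a\in I}\bar L_a$ tends to 1 in mean square, and $E_\theta\psi\le E_\theta(\psi\bar L)+E_\theta|\bar L-1|\le\alpha+o(1)$.
\end{proof}

\subsection{Overlap of two groups of predictors}

For a set $A$ of predictors put $F_A(x;\lambda)=\sum_{j\in A}\exp(-\lambda\|\theta_j-x\|^2/2)$. Then $\nsep/n$ is the supremum of the $\lambda$ for which $F_{A_m}(x;\lambda)$ and $F_{A_m^c}(x;\lambda)$ are both at least 1 for some $m$ and $x$. Since $|v\sm|\le\|v\|$, we have $\|\theta_i-\theta_j\|\ge d$ whenever $i\in A_m$ and $j\notin A_m$.

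\begin{lemma}\label{l:overlap}
Fix $\lambda>\lambda'>0$. Suppose that $d\to\infty$ and that, for some sequence of $m$ and $x$, both $F_{A_m}(x;\lambda)$ and $F_{A_m^c}(x;\lambda)$ are at least $\exp\{-o(d^2)\}$. Then there are a constant $c>0$ and, for large $d$, a point $y$ such that each $A\in\{A_m,A_m^c\}$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $y=\theta_j$ for some $j\in A$;
\item[(ii)] $\|\theta_j-y\|\ge cd$ for all $j\in A$, and $F_A(y;\lambda')\ge\exp(cd^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
One of the two groups, say $B$, has all its $\theta_j$ at distance at least $d/2$ from $x$. Call the other group $A$. Choose $\lambda''\in(\lambda',\lambda)$ and $\omega\in(0,1/4)$ with $\lambda'(1+2\omega)^2\le\lambda''$.

If all $\theta_j$ with $j\in A$ are at distance at least $\omega d$ from $x$, take $y=x$. Lowering $\lambda$ to $\lambda'$ multiplies every term of both sums by at least $\exp\{(\lambda-\lambda')\omega^2d^2/2\}$, so both groups satisfy (ii).

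Otherwise take $y=\theta_j$ with $j\in A$ and $\|y-x\|<\omega d$. For $i\in B$ we have $d/4\le\|\theta_i-y\|\le(1+2\omega)\|\theta_i-x\|$. Thus $F_B(y;\lambda')\ge F_B(x;\lambda'')\ge\exp\{(\lambda-\lambda'')d^2/8-o(d^2)\}$, and $B$ satisfies (ii).
\end{proof}

\subsection{Proof of Theorem \ref{t:opt}(a)}

Write $Z=\theta+\eps$ and fix $1/(1+\delta)<\lambda'<\lambda<1$. Since $\lambda'n>\nsign$, we have $\sum_{a\in S(\mu)}\exp(-\lambda'\theta_a^2/2)<1$. As $d\to\infty$, it follows that $\sum_{a\in S(\mu)}\exp(-\lambda\theta_a^2/2)\to0$. For a true claim $a=(j,m,s)$ and large $d$,
\[
P(|\eps_a|>\sqrt\lambda\,\theta_a)+P(\|\eps_j\|_\infty>2\theta_a)\le2\exp(-\lambda\theta_a^2/2)+2M\exp(-2\theta_a^2)\le3\exp(-\lambda\theta_a^2/2).
\]
So with probability tending to 1, every true claim $a=(j,m,s)$ has $Z_a\ge(1-\sqrt\lambda)d$ and $\|Z_j\|_\infty\le3D$. The cube $k$ containing $Z_j$ then belongs to a fixed set $\mathcal K$ of at most $(D+2)^M=\exp\{o(d)\}$ cubes, on which $\tau=O\{M\log(3+D)\}=o(d)$. Consequently
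\begin{equation}\label{e:pass}
6sk_m\ge(1-\sqrt\lambda)d-3\ge\tau(k).
\end{equation}

Say that a contact occurs if, for some $m$ and $k\in\mathcal K$, both $A_m$ and $A_m^c$ have a member $j$ with $\|Z_j-6k\|_\infty\le9$. Such a member has $\|Z_j-6k\|\le\kappa$, where $\kappa=9\{M/\lambda_{\min}(\Sigma)\}^{1/2}=o(d)$. Projecting on the line through $\theta_j$ and $x$ gives
\[
P(\|Z_j-x\|\le\kappa)\le\exp\{-(\|\theta_j-x\|-\kappa)_+^2/2\}\le\exp\Bigl\{-\frac\lambda2\|\theta_j-x\|^2+\frac{\lambda\kappa^2}{2(1-\lambda)}\Bigr\}.
\]
An intersection is no more likely than either of its events. So, under any dependence,
\[
P(\text{contact})\le\exp\{o(d^2)\}\max_{m,\ k\in\mathcal K}\ \min\{F_{A_m}(6k;\lambda),F_{A_m^c}(6k;\lambda)\}.
\]
If this probability did not tend to 0, Lemma \ref{l:overlap} would apply along a subsequence and give a point $y$ with $F_{A_m}(y;\lambda')\ge1$ and $F_{A_m^c}(y;\lambda')\ge1$. Then $\nsep\ge\lambda'n>n/(1+\delta)$, a contradiction.

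Suppose now that the events leading to \eqref{e:pass} hold and that no contact occurs. An island that contains a member of $A_m$ then contains only members of $A_m$. By \eqref{e:pass}, each of its cubes has $6|k_m|\ge\tau(k)>0$, with $k_m$ of the same sign as the effects of the predictors in it. The values of $k_m$ for adjacent cubes differ by at most 1, so this sign is constant on the island. Every true claim is therefore made. \qed

\subsection{Proof of Theorem \ref{t:opt}(b)}

Fix $1<\lambda'<\lambda<1/(1-\delta)$. By passing to subsequences we may suppose that $\lambda n<\nsign$ throughout, or that $\lambda n<\nsep$ throughout.

In the first case $\sum_{a\in S(\mu)}\exp(-\lambda\theta_a^2/2)\ge1$. The correlation matrix of $Z$ is block diagonal, with largest eigenvalue at most $M$. Apply Lemma \ref{l:confirm} to the test $\psi$ that equals 1 when the competitor rejects every hypothesis that is false at $\mu$.

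In the second case there are $m$ and $x$ with $F_{A_m}(x;\lambda)\ge1$ and $F_{A_m^c}(x;\lambda)\ge1$. Take $y$ from Lemma \ref{l:overlap}. Put $\kappa=M^{1/4}d^{1/2}$, so that $\kappa=o(d)$ and $M=o(\kappa^2)$. The ball $\|z-y\|\le\kappa$ has probability $\pi\to1$ under $N(y,\Sigma)$; let $\nu$ be this law conditioned on the ball. With $u_j=\|\theta_j-y\|$, comparison of densities on the ball gives the inequality of measures
\[
N(\theta_j,\Sigma)\ge q_j\nu,\qquad q_j=\pi\exp(-u_j^2/2-\kappa u_j).
\]
We may therefore generate the data as follows. Mark each predictor $j$ independently with probability $q_j$. Draw $Z_j$ from $\nu$ if $j$ is marked, and from the normalized remainder of $N(\theta_j,\Sigma)$ otherwise.

A group satisfying (i) of Lemma \ref{l:overlap} has a member with $q_j=\pi\to1$. In a group $A$ satisfying (ii), $q_j\ge\exp(-\lambda'u_j^2/2)$ for large $d$, so $\sum_{j\in A}q_j\ge F_A(y;\lambda')\to\infty$. With probability tending to 1, both groups thus have a marked member. Let $I$ and $J$ be the first marked members of $A_m$ and $A_m^c$. Given the marks, the rows are independent and $Z_I$ and $Z_J$ have the same law. By symmetry, the competitor rejects $\mu_I\sm=0$ and $\mu_J\sm=0$ with the same conditional probability. The second rejection is an error, so
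\[
P(\text{all false hypotheses are rejected})\le P(\mu_J\sm=0\text{ is rejected})+o(1)\le\alpha+o(1). \qquad\qed
\]

\section{Estimation, confirmation and identification}

We use the Gaussian isoperimetric inequality \cite{Bor}: if a Borel set has standard Gaussian measure $q$, in any dimension, then the set of points within Euclidean distance $\rho$ of one of its points has measure at least $\Phi\{\Phi^{-1}(q)+\rho\}$.

\begin{proof}[Proof of Theorem \ref{t:max}]
(a) A procedure that identifies $S(\mu)$ is an estimator, and it gives the tests $\psi_S=\one\{\text{the output is }S\}$.

For the converse, let $T_0$ and $\{\psi_S\}$ achieve estimation and confirmation at sample size $n$, each failing with probability at most $e\to0$ on $\Ms$. Choose $\delta\to0$ and $\rho\to\infty$ so slowly that $e/\Pb(\rho/\sqrt\delta)\to0$. Let $Z$ be the data at sample size $n'=n/(1-\delta)$, so that $Z^\dagger$ has the law of the data at sample size $n$. Put $q_S(z)=P\{T_0(Z^\dagger)\ne S\mid Z=z\}$ and define the events
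\[
C_S=\{q_S(Z)<1/2\},\qquad E_S=\{q_S(Z)<\Pb(\rho/\sqrt\delta),\ \psi_S(Z^\dagger)\text{ confirms}\}.
\]
The $C_S$ are disjoint and $E_S\subseteq C_S$. Toss an independent coin with success probability $\pi=\Phi\{\Phi^{-1}(\alpha)+\rho\}$. Output $S$ if $E_S$ occurs and the coin succeeds, and output no claims otherwise. Uniformly over $\Ms$, the output is $S(\mu)$ with probability at least $\pi-e/\Pb(\rho/\sqrt\delta)-e\to1$.

It remains to bound the FWER at an arbitrary $\mu$. Represent $R^{-1/2}(Z-EZ)$, $R^{-1/2}\xi$ and the randomization of the tests as the coordinates of one standard Gaussian vector. By \eqref{e:np}, every point within distance $\rho$ of a point of $E_S$ lies in $C_S$. If $S$ contains a false claim, then $P(E_S)\le\alpha$. The function $u\mapsto\Phi(u+\rho)/\Phi(u)$ is decreasing, so for such $S$ the isoperimetric inequality gives
\[
P(C_S)\ge\Phi[\Phi^{-1}\{P(E_S)\}+\rho]\ge\frac\pi\alpha P(E_S).
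\]
Summing over the sets $S$ that contain a false claim, the FWER is $\pi\sum_SP(E_S)\le\alpha\sum_SP(C_S)\le\alpha$.

(b) Suppose that $H(\lambda)\to0$ with $\lambda<1$. Then $\min_{a\in S(\mu)}\theta_a\to\infty$ uniformly over $\Ms$. The intersection--union test \cite{Ber} confirms $S$ when $Z_a>\Pb^{-1}(\alpha)$ for all $a\in S$. It has level $\alpha$, and its failure probability on $\Ms$ is eventually at most $H(\lambda)$.

Conversely, suppose that $n$ suffices for confirmation. For a true claim $a$, the Neyman--Pearson lemma applied to $\theta-\theta_ar_a$ and $\theta$ bounds the power of $\psi_{S(\mu)}$ by $\Phi\{\Phi^{-1}(\alpha)+\theta_a\}$. So again $\min_{a\in S(\mu)}\theta_a\to\infty$ uniformly over $\Ms$. If $H(\lambda)$ did not tend to 0 for some $\lambda>1$, Lemma \ref{l:confirm} would give a subsequence of arrays in $\Ms$ along which the power is at most $\alpha+o(1)$, a contradiction.
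\end{proof}

\end{document}
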